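# Safe Bayesian Optimization Without a Minimum Growth Rate: A Staircase of Regret Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential maximization of an unknown function $f(s,x)$ under a safety constraint $g(s,x)\le h$, where $f$ and $g$ belong to a reproducing kernel Hilbert space (RKHS) and $g$ is monotone in $s$. Known regret bounds assume that $g$ has a positive minimum slope, because otherwise it might be flat at the threshold. We ask how flat the norm bound $\|g\|\le B_g$ allows $g$ to be, and what the optimal regret is without the slope assumption. For the squared exponential kernel and $B_g>h>0$, the minimax regret in every dimension is $\widetilde\Theta(T^{1-1/(4J)})$, where $J$ is the first integer with
$$\frac{B_g^2}{h^2}<\frac32\cdot\frac54\cdots\frac{2J+1}{2J}.$$
The regret is therefore always sublinear, and its *exponent* is a step function of the norm bound. For Matérn kernels, finitely many steps are followed by linear regret, and we locate the transition exactly. For example, the Matérn-5/2 kernel admits sublinear regret if and only if $B_g^2/h^2\le 9/8$.

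## 1 INTRODUCTION

In safe Bayesian optimization, a learner maximizes an unknown objective while keeping an unknown safety function below a threshold in every round (Sui et al., 2015). Losalka and Scarlett (2024) showed that sublinear cumulative regret is attainable when the safety function $g$ is monotone in a single variable $s$. Their algorithm, M-SafeOpt, takes as input a lower bound $L_g'>0$ on the slope of $g$ in $s$, and their bounds grow as $1/L_g'$.

They justify this assumption with a function that stays just below the threshold $h$ along an interval, so that the safe boundary is arbitrarily hard to locate. They also observe that strictly increasing functions such as $s^2$ violate the assumption. However, a flat function is an obstacle only if it satisfies the RKHS norm bound $B_g$. This raises our question: *what does the norm bound alone imply about flatness at the threshold, and hence about regret?*

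We find that each additional order of flatness requires a specific amount of norm, and that the regret exponent jumps whenever $B_g$ passes one of these amounts. In unconstrained kernel bandits, by contrast, a fixed norm bound affects only the constants.

**Motivating Applications:** In dose finding, $s$ is a dose, $x$ describes the patient or the other drugs, and $g$ is toxicity. Monotonicity is often plausible, whereas a slope bound valid for all doses and patients is hard to justify. Our results determine when the kernel model already used to certify safety makes such a bound unnecessary.

**Related Work:** SafeOpt and its successors (Sui et al., 2015; Berkenkamp et al., 2021) seek a near-optimal reachable action. Amani et al. (2021) bound cumulative regret under conditions on a seed set. Losalka and Scarlett (2023) introduced the monotone safety variable for $f=g$, where no slope assumption is needed because a flat safety function is also a flat objective. Without constraints, the minimax regret is $\widetilde\Theta(\sqrt{T\gamma_T})$ under mild conditions, where $\gamma_T$ is the information gain (see Ma and Scarlett, 2026).

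The RKHS of the squared exponential (SE) kernel contains no nonzero constant (Steinwart et al., 2006; Minh, 2010). Dette and Zhigljavsky (2021) extended this fact to moment-determinate spectral measures with no atom at zero, by estimating a constant from derivatives at one point. Our thresholds $c_j$ are the reciprocals of their estimators' variances. Lemma 2 is a quantitative version of their argument, using finite differences as in classical sublevel set estimates (Carbery et al., 1999). The rate $T^{-1/(2p)}$ for locating a crossing of *assumed* order $p$ is familiar from active learning (Castro and Nowak, 2008). Here the order is determined by the norm. Showing that the thresholds are sharp requires proving that the extremal functions are monotone in $s$ for every $x$.

**Contributions:**

1. We give an algorithm that uses no slope bound, and bound its regret in terms of the kernel's spectral measure (Theorem 1).
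2. We prove matching lower bounds, up to logarithms, for the SE kernel, and for Matérn kernels below their last threshold when there are finitely many $x$ (Theorem 2).
3. For every Matérn kernel and dimension, we find the exact norm at which sublinear regret becomes impossible (Theorem 3).
4. For the SE kernel, the same algorithm adapts to the actual growth of $g$. It has regret $\widetilde O(\sqrt T)$ if $s=0$ is strictly safe and some unknown $L_g'>0$ exists (Theorem 4).

## 2 PROBLEM STATEMENT

The action set is $\mathcal D=[0,1]\times\mathcal D_X$, with $\mathcal D_X\subset\mathbb R^d$ compact. In round $t\le T$, the learner queries $(s_t,x_t)$ and observes noisy values of $f$ and $g$. An action is safe if $g(s,x)\le h$, where $h>0$ is known.

**Goal:** Let $f^*(x)=\max\{f(s,x):g(s,x)\le h\}$. We use the three regrets of Losalka and Scarlett (2024):
$$R_T=\sum_{t=1}^T\Big(\max_x f^*(x)-f(s_t,x_t)\Big),\qquad R_T'=\sum_{t=1}^T\big(f^*(x_t)-f(s_t,x_t)\big),$$
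$$R_T^{\mathcal X}=\sum_{t=1}^T\sup_x\big(f^*(x)-f(\hat s_t^{(x)},x)\big),$$
where $\hat s_t^{(x)}$ is the learner's guess of the best safe $s$ for $x$. In *Case 1* (global optimization), the regret is $R_T$. In *Case 2* (optimization for every $x$), it is $\max\{R_T',R_T^{\mathcal X}\}$, and the guesses must be safe as well as the queries.

Fix $\delta\in(0,1/4]$. The minimax regret $R_T^*$ is the infimum of the numbers $r$ for which some algorithm, on every admissible instance, is safe and has regret at most $r$ with probability at least $1-\delta$. **All results hold in both cases.**

**Assumptions:** Writing $z=(s,x)$, the kernel is
$$k(z-z')=\int e^{\mathrm i\zeta\cdot(z-z')}S(\zeta)\,d\zeta,\qquad \zeta=(\omega,\xi)\in\mathbb R\times\mathbb R^d,$$
for an even probability density $S$. Let $\mathcal H$ be its RKHS on $\mathbb R^{d+1}$, with feature map $\phi$. Functions on $\mathcal D$ are identified with their minimum-norm extensions. An instance is *admissible* if, for known positive constants $B_f,B_g,L_f$:

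1. $\|f\|\le B_f$, and $f$ is $L_f$-Lipschitz in $s$;
2. $\|g\|\le B_g$, and $g$ is nondecreasing in $s$ on $\mathcal D$;
3. $g(0,x)\le h$ for all $x\in\mathcal D_X$.

The noise is conditionally $R$-sub-Gaussian in the upper bounds, and independent $\mathcal N(0,R^2)$ with $R>0$ in the definition of $R_T^*$.

For the lower bounds, we assume that $\mathcal D_X$ has a corner: there are $x_0\in\mathcal D_X$ and $v\in\mathbb R^d$ with
$$v\cdot(x-x_0)\ge|x-x_0|\quad\text{for all }x\in\mathcal D_X.\tag{1}$$
This holds for every box, polytope and finite set.

The SE kernel is $e^{-r^2/2}$, and the Matérn-$\nu$ kernel is proportional to $r^\nu K_\nu(r)$, where $r=|z-z'|$. Other lengthscales amount to rescaling $\mathcal D$, which changes only constants below. Asymptotic notation refers to $T\to\infty$ with all other parameters fixed, and tildes hide powers of $\ln T$.

**Thresholds:** Let $\alpha$ be the marginal law of $\omega$ under $S$. Whenever $\int\omega^{4j}d\alpha<\infty$, define
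$$\rho=\frac{B_g^2}{h^2},\qquad c_j=\max_{p\ne0,\ \deg p\le 2j}\frac{p(0)^2}{\int p^2\,d\alpha}.$$
Thus $c_0=1$, and $1/c_j$ is the Christoffel function of $\alpha$ at zero. Appendix A.4 shows that
$$c_j=\prod_{l=1}^j\frac{2l+1}{2l}\quad\text{(SE)},\qquad c_j=\prod_{l=1}^j\frac{(2l+1)(\nu-l)}{l(2\nu-2l+1)}\quad\text{(Matérn, }2j<\nu).\tag{2}$$

## 3 PROPOSED ALGORITHM

**Gaussian Process Model:** We take $T$ even and group the rounds into $T/2$ iterations of two queries. We keep separate data sets for $f$ and $g$. For $F\in\{f,g\}$, let $\mu_i^F$ and $\sigma_i^F$ be the usual zero-mean GP posterior mean and standard deviation at the start of iteration $i$, with noise parameter $\lambda\ge1$. With $K_i^F$ the kernel matrix of the data, set
$$\Gamma_i^F=\ln\det(I+K_i^F/\lambda),\qquad \beta_i^F=B_F+R\sqrt{\big(\Gamma_i^F+2\ln(2/\delta)\big)/\lambda}.$$
The confidence bounds $\mathrm{UCB}_i^F$ and $\mathrm{LCB}_i^F$ are $\mu_i^F\pm\beta_i^F\sigma_i^F$. Their difference is the width $w_i^F=2\beta_i^F\sigma_i^F$.

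**Algorithm Design:** We call a concave nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ a *flatness modulus* if, for every $g$ with $\|g\|\le B_g$, every $x$, and every interval $I\subset[0,1]$,
$$\sup_{s\in I}|g(s,x)-h|\le\epsilon\quad\Longrightarrow\quad |I|\le\psi(\epsilon).$$
This is a property of $k$, $B_g$ and $h$ alone. As in M-SafeOpt, we value further expansion at $L_f$ times the distance that might still be safe. We use $\psi$ to bound that distance.

**Algorithm 1.** Given $\psi$ and $\lambda$, do the following in iteration $i$.

1. For each $x$, compute the frontier
$$a_i(x)=\max\big(\{0\}\cup\{s\in[0,1]:\mathrm{UCB}_i^g(s,x)\le h\}\big).$$
2. Writing $a=a_i(x)$, let $e_i(x)$ be the largest $e\in[0,\min\{1-a,\psi(w_i^g(a,x))\}]$ with $\mathrm{LCB}_i^g(a+e,x)\le h$. Set $e_i(x)=0$ if there is none.
3. Let $p_i(s,x)=L_fe_i(x)\mathbf 1\{s=a_i(x)\}$. The guess $\hat s_i(x)$ for both rounds maximizes $U_i=\mathrm{UCB}_i^f+p_i$ over $s\in[0,a_i(x)]$.
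4. Choose $x_i$ to maximize the following, to within $1/T$:
   - in Case 1, $U_i(\hat s_i(x),x)$;
   - in Case 2, $\Delta_i(x):=(w_i^f+p_i)(\hat s_i(x),x)$.
5. Query $z_i=(\hat s_i(x_i),x_i)$ and add the observation to the data for $f$.
6. If $p_i(z_i)=0$, repeat $z_i$. Otherwise, call $i$ an *expansion*. With $a=a_i(x_i)$ and $e_i=e_i(x_i)$, query a maximizer $z_i'$ of $\sigma_i^g$ on $[\max\{0,a-e_i\},a]\times\{x_i\}$, and add the observation to the data for $g$.

## 4 THEORETICAL RESULTS

We use the following standard consequence of self-normalized concentration (Abbasi-Yadkori, 2012; Whitehouse et al., 2023).

**Lemma 1.** *With probability at least $1-\delta$, we have $\mathrm{LCB}_i^F\le F\le \mathrm{UCB}_i^F$ on $\mathcal D$ for all $i$ and both $F\in\{f,g\}$.*

The next lemma replaces the slope assumption. It and the theorems are proved in Appendix A.

**Lemma 2.** *Let $J\ge1$. If $\int\omega^{4J}d\alpha<\infty$ and $\rho<c_J$, then $\psi(\epsilon)=A\epsilon^{1/(2J)}$ is a flatness modulus, for a constant $A$ depending only on $k,B_g,h,J$.*

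**Theorem 1.** *Let $J\ge1$, $\int|\zeta|^{4J}S(\zeta)d\zeta<\infty$ and $\rho<c_J$. With probability at least $1-\delta$, Algorithm 1 with $\psi$ from Lemma 2 is safe and has regret*

*(a) $\widetilde O(T^{1-1/(4J)})$ with $\lambda=1$, if $k$ is the SE kernel or $\mathcal D_X$ is finite;*

*(b) $\widetilde O(T^{1-1/(4J+2d+2)})$ with $\lambda=T^{(d+1)/(4J+2d+2)}$, in general.*

**Theorem 2.** *Let $J\ge1$, and let $k$ be the SE kernel or a Matérn kernel with $\nu>2J$. If $\rho>1$ and $\rho\ge c_{J-1}$, then $R_T^*=\Omega(T^{1-1/(4J)})$.*

If $\rho\le1$, every action is safe. For all other $\rho$, the two theorems give the minimax regret for the SE kernel:
$$\boxed{R_T^*=\widetilde\Theta\big(T^{1-1/(4J)}\big)\quad\text{when }c_{J-1}\le\rho<c_J.}$$
Since $c_j\sim2\sqrt{j/\pi}$, the exponent is $1-(1+o(1))\,h^4/(\pi B_g^4)$ as $B_g/h\to\infty$.

More generally, $c_j\to\infty$ whenever $\alpha$ has a density and is determined by its moments (Dette and Zhigljavsky, 2021, Lemmas 2.6 and 2.7). Theorem 1 therefore gives sublinear regret for every $B_g$ when $S$ has an exponential moment, as it does for the rational quadratic kernel. Matérn kernels behave differently.

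**Theorem 3.** *For the Matérn-$\nu$ kernel with $\nu>0$, let $j=\lceil\nu/2\rceil-1$. Then $R_T^*=o(T)$ if $\rho\le c_j$, and $R_T^*=\Theta(T)$ if $\rho>c_j$.*

The lower bounds in Theorems 2 and 3 hold even if $f$ is known and both functions are strictly increasing in $s$. Our last result shows that Algorithm 1 does better on easier instances.

**Theorem 4.** *Let $k$ be the SE kernel, and run Algorithm 1 as in Theorem 1(a). Suppose that $\max_xg(0,x)<h$ and that, for unknown $\kappa>0$ and $p\ge1$,*
$$g(s,x)-g(s',x)\ge\kappa(s-s')^p\quad\text{for all }x\text{ and }s'<s.$$
*With probability at least $1-\delta$, the regret is*
$$\widetilde O\big(\sqrt T+L_f\kappa^{-1/p}T^{1-1/(2p)}\big)$$
*plus an instance-dependent polylogarithmic term.*

For $p=1$ and $\kappa=L_g'$, this recovers the SE rate of Losalka and Scarlett (2024) without knowledge of $L_g'$.

## 5 EXAMPLES

**Squared Exponential Kernel:** The first steps are as follows.

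| $B_g^2/h^2$ | Minimax regret, up to logarithms |
|---|---|
| $(1,\ 3/2)$ | $T^{3/4}$ |
| $[3/2,\ 15/8)$ | $T^{7/8}$ |
| $[15/8,\ 35/16)$ | $T^{11/12}$ |
| $[35/16,\ 315/128)$ | $T^{15/16}$ |

At $B_g=2h$, the rate is $T^{47/48}$. Along $x=x_0$, the function responsible for the step at $c_j$ is
$$g(s)=h\,e^{-(1-s)^2/2}\sum_{l=0}^j\frac{(1-s)^{2l}}{2^l\,l!}.$$
It is strictly increasing on $[0,1]$, has squared norm $h^2c_j$, and meets $h$ at $s=1$ to order $2j+2$.

**Matérn Kernels:** The transition to linear regret occurs at $\rho=1$ for $\nu\le2$. For $\nu=5/2$, $7/2$ and $9/2$, it occurs at $9/8$, $5/4$ and $175/128$. For $\nu=5/2$, finite $\mathcal D_X$ and $1<\rho<9/8$, the minimax regret is $\widetilde\Theta(T^{3/4})$.

## 6 CONCLUSION

Whether monotone safe optimization needs a minimum growth rate depends on the kernel and on $B_g/h$. The SE kernel never needs one for sublinear regret, and its optimal exponent steps upward at explicit thresholds. Matérn kernels need one exactly when their last threshold is exceeded. We have not determined the optimal Matérn exponent below that threshold on continuous $\mathcal D_X$, nor the rate exactly at it.

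# Appendix

## A PROOFS

The letters $c$ and $C$ denote positive constants independent of $T$. All upper bounds are proved on the event of Lemma 1.

Let $P_j$ be the polynomial of degree at most $2j$ such that $\int P_jp\,d\alpha=p(0)$ whenever $\deg p\le2j$. It is even because $\alpha$ is symmetric. By Cauchy–Schwarz, $P_j(0)=\int P_j^2d\alpha=c_j$.

### A.1 Proof of Lemma 2

Write $P_J(\omega)/c_J=q(\omega^2)$, where $q$ has coefficients $q_0=1,q_1,\dots,q_J$. For $0<\tau\le1$, define
$$D_\tau g(s,x)=\frac{2g(s,x)-g(s+\tau,x)-g(s-\tau,x)}{\tau^2},\qquad \Lambda_\tau g=\big(q(D_\tau)g\big)(s_0,x).$$
The functional $\Lambda_\tau$ combines values of $g(\cdot,x)$ on $[s_0-J\tau,s_0+J\tau]$. Its coefficients sum to one, and their absolute values sum to at most $Q\tau^{-2J}$, where $Q=\sum_l4^l|q_l|$.

Since $0\le(2-2\cos\omega\tau)/\tau^2\le\omega^2$, dominated convergence gives
$$\|\Lambda_\tau\|^2=\int q\Big(\frac{2-2\cos\omega\tau}{\tau^2}\Big)^2d\alpha\ \longrightarrow\ \frac1{c_J}\qquad(\tau\to0).$$
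Because $\rho<c_J$, there are $h_0>0$ and $\tau_0\in(0,1]$ with $B_g\|\Lambda_\tau\|\le h-h_0$ for all $\tau\le\tau_0$.

Suppose that $|g(\cdot,x)-h|\le\epsilon$ on an interval $I\subset[0,1]$ of positive length. Let $s_0$ be its midpoint and $\tau=\tau_0|I|/(2J)$. Then
$$h-Q\epsilon\tau^{-2J}\le\Lambda_\tau g\le h-h_0 .$$
Rearranging proves the lemma with $A=(2J/\tau_0)(Q/h_0)^{1/(2J)}$. ∎

### A.2 Proof of Theorem 1

**Safety.** Either $a_i(x)=0$ or $\mathrm{UCB}_i^g(a_i(x),x)\le h$. By monotonicity, every $s\le a_i(x)$ is safe. This covers all queries and guesses.

**Bounding instantaneous regret.** Let $\bar s(x)$ be the largest safe $s$, and write $a=a_i(x)$. We claim that
$$0\le\bar s(x)-a\le e_i(x).\tag{3}$$
This is clear if $a=1$. Otherwise, continuity gives $\mathrm{UCB}_i^g(a,x)\ge h$, so
$$g(a,x)\ge h-w_i^g(a,x).\tag{4}$$
Thus $|g(\cdot,x)-h|\le w_i^g(a,x)$ on $[a,\bar s(x)]$, which implies $\bar s(x)-a\le\psi(w_i^g(a,x))$. Also $\mathrm{LCB}_i^g(\bar s(x),x)\le h$. Hence $\bar s(x)-a$ is feasible in step 2, proving (3).

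If a best safe $s$ for $x$ is at most $a$, its index $U_i$ is at least $f^*(x)$. Otherwise, (3) gives $f^*(x)\le f(a,x)+L_fe_i(x)\le U_i(a,x)$. In either event,
$$f^*(x)\le U_i(\hat s_i(x),x)\le f(\hat s_i(x),x)+\Delta_i(x).$$
By step 4, the regret of the first query is at most $\Delta_i(x_i)+1/T$ in both cases. In Case 2, the same bound applies to the worst guess. The second query loses at most a further $L_fe_i$, and only in an expansion.

**Bounding cumulative regret.** Let $E$ be the set of expansions, and define
$$w_i=w_i^g(z_i'),\qquad V^g=\sum_{i\in E}w_i^2,\qquad V^f=\sum_iw_i^f(z_i)^2 .$$
Step 6 ensures that $e_i\le\psi(w_i)$. By Cauchy–Schwarz and concavity,
$$\text{regret}\ \le\ 1+2\sqrt{TV^f}+4L_f\sum_{i\in E}e_i\ \le\ 1+2\sqrt{TV^f}+4L_fT\,\psi\big(\sqrt{V^g/T}\big).\tag{5}$$
This holds for any flatness modulus.

Let $\Gamma^F$ and $\beta^F$ denote final values. The posterior variances at successive data points satisfy $\sum\ln(1+\sigma^2/\lambda)=\Gamma^F$ and $\sigma^2\le\lambda$. Hence $\sum\sigma^2\le2\lambda\Gamma^F$, and
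$$V^F\le8\lambda(\beta^F)^2\Gamma^F\le C\,\Gamma^F(\lambda+\Gamma^F).\tag{6}$$

We bound $\Gamma^F$ by projection, following Vakili et al. (2021). If the features of the data points lie at distances $\epsilon_i$ from a subspace of dimension $M$, then
$$\Gamma^F\le M\ln(1+T)+\lambda^{-1}\sum_i\epsilon_i^2 .\tag{7}$$
Indeed, $K/\lambda=K_1+K_2$ with both terms positive semidefinite, $\operatorname{rank}K_1\le M$, and $\operatorname{tr}K_2=\lambda^{-1}\sum\epsilon_i^2$. Moreover, $\ln\det(I+K_1+K_2)\le\ln\det(I+K_1)+\operatorname{tr}K_2$.

The moment assumption gives $\phi$ bounded derivatives of order $2J$. By Taylor's theorem, the features on a cell of diameter $\ell$ lie within $C\ell^{2J}$ of a subspace of bounded dimension.

**Part (b).** Cover $\mathcal D$ by $N^{d+1}$ cubes of side $O(1/N)$, with $N=\lceil\lambda^{1/(d+1)}\rceil$. By (7),
$$\Gamma^F\le CN^{d+1}\ln T+CTN^{-4J}/\lambda=O(\lambda\ln T).$$
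Thus $V^F/T=\widetilde O(T^{-2J/(2J+d+1)})$ by (6), and (5) gives the claim.

**Part (a), SE kernel.** Here $\Gamma^F=O(\ln^{d+2}T)$ (Srinivas et al., 2012). Both $V^f$ and $V^g$ are polylogarithmic, and (5) gives the claim.

**Part (a), finite $\mathcal D_X$.** Splitting each copy of $[0,1]$ into $\lceil T^{1/5}\rceil$ intervals gives $\Gamma^f=\widetilde O(T^{1/5})$. Hence $\sqrt{TV^f}=\widetilde O(T^{7/10})$, which is below the claimed rate.

For $g$, we use the fact that the data concentrate near the boundary. By (3), the distance $d_i$ from $z_i'$ to $(\bar s(x_i),x_i)$ is at most $2e_i\le2\psi(w_i)$. Therefore
$$\sum_{i\in E}d_i^{4J}\le CV^g\le C(1+\Gamma^g)^2.$$
For each $x$, partition $[\bar s(x)-1,\bar s(x)]$ into $O(\ln T)$ dyadic shells about $\bar s(x)$ and a final interval of length at most $1/T$. Split each shell into $N$ equal cells. The cell containing $z_i'$ has length at most $\max\{d_i/N,1/T\}$, so (7) gives
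$$\Gamma^g\le CN\ln^2T+CN^{-4}(1+\Gamma^g)^2 .$$
This holds simultaneously for all $N\ge1$. Taking $N=\lceil\sqrt{1+\Gamma^g}\rceil$ yields $\Gamma^g=O(\ln^4T)$. Now apply (5) and (6). ∎

### A.3 Proof of Theorem 4

Fix an expansion $i$. Abbreviate $a=a_i(x_i)$, $e=e_i$, $w=w_i$ and $\beta=\beta^g$, and suppress $x_i$.

First suppose that $e\le a$, and let $m=\lceil p\rceil+1$. Lagrange extrapolation from $m$ equally spaced points of $[a-e,a]$ expresses $\phi(a+e)$ as a combination of their features. The coefficients depend only on $m$, and the error has norm $O(e^m)$. Since $\sigma_i^g(z)=\|\Sigma^{1/2}\phi(z)\|$ for an operator $0\preceq\Sigma\preceq I$, we obtain
$$w_i^g(a+e)\le Cw+C\beta e^{p+1}.$$
Combining this with $\mathrm{LCB}_i^g(a+e)\le h$ and (4) gives
$$\kappa e^p\le g(a+e)-g(a)\le C_1w+C_1\beta e^{p+1}.$$
If also $e\le\kappa/(2C_1\beta)$, then $e\le(2C_1w/\kappa)^{1/p}$. By concavity, these iterations contribute $O(\kappa^{-1/p}T(V^g/T)^{1/(2p)})$ to $\sum e_i$.

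Two kinds of iteration remain.

- If $e>\kappa/(2C_1\beta)$, then $e\le\psi(w)$ gives $w\ge c\beta^{-2J}$.
- If $e>a$, then (4) and the $B_g$-Lipschitz continuity of $g$ give $h-\max_xg(0,x)\le w+B_g\psi(w)$. Hence $w\ge c$.

Both $V^g=\sum w_i^2$ and $\beta$ are polylogarithmic, so there are only polylogarithmically many such iterations. Each has $e\le1$. The first inequality in (5) completes the proof. ∎

### A.4 The Extremal Functions

From now on, $k$ is the SE kernel or a Matérn kernel with $\nu>2j$. We use coordinates $u=s-1$ and $y=x-x_0$ centered at $z_*=(1,x_0)$, and write $r=|(u,y)|$. Define
$$G_j(u,y)=\int P_j(\omega)e^{\mathrm i(\omega u+\xi\cdot y)}S(\zeta)\,d\zeta=P_j(-\mathrm i\partial_u)k .$$
This function is real and continuous, is even in $u$ and in $y$, and vanishes at infinity. The reproducing property of $P_j$ gives
$$G_j(0)=1,\qquad\langle G_l,G_j\rangle=c_{\min\{l,j\}}.\tag{8}$$

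We also need $(v\cdot y)G_j\in\mathcal H$. Its Fourier transform is proportional to $P_j\,v\cdot\nabla_\xi S$, and $|\nabla_\xi\ln S|$ is bounded (Matérn) or equals $|\xi|$ (SE), so its norm is finite. Being odd in $y$, it is orthogonal to every $G_l$.

**Lemma 3.** *Formula (2) holds. Moreover, with $n=2j+1$,*
$$\partial_uG_j(u,y)=-A_j\,Y(u,y)\,M(r)\qquad(r>0),\tag{9}$$
*where:*

- *$A_j>0$ is a constant;*
- *$M(r)=e^{-r^2/2}$ for the SE kernel, and $M(r)=r^{\nu-n}K_{\nu-n}(r)$ for the Matérn kernel;*
- *$Y$ is a homogeneous polynomial of degree $n$, odd in $u$, with $Y(u,0)=u^n$ and $0<Y(u,y)\le ur^{n-1}$ for $u>0$.*

*Consequently, $G_j$ is positive, is strictly increasing in $u\le0$ for every $y$, and satisfies $\sup_yG_j(-1,y)<1$.*

**Proof.** *Orthogonal polynomials.* For the SE kernel, $\alpha$ is standard normal. Its monic orthogonal polynomials are the Hermite polynomials, which satisfy $\pi_{l+1}=\omega\pi_l-b_l\pi_{l-1}$ with $b_l=l$.

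For the Matérn kernel, $\alpha$ has density $\varphi\propto(1+\omega^2)^{-\nu-1/2}$. Consider the Gegenbauer polynomials with parameter $-\nu$, where $(\cdot)_l$ is the rising factorial:
$$C_l(t)=\sum_{m\le l/2}(-1)^m\frac{(-\nu)_{l-m}}{m!\,(l-2m)!}(2t)^{l-2m}.$$
For $l\le n<\nu+1$, all displayed coefficients are nonzero and have sign $(-1)^l$. With $C_{-1}=0$, the classical identities are
$$\begin{aligned}2(l-\nu)\,tC_l&=(l+1)C_{l+1}+(l-2\nu-1)C_{l-1},\\ 2(l-\nu)(1-t^2)C_l'&=-l(l+1)C_{l+1}+(l-2\nu-1)(l-2\nu)C_{l-1}.\end{aligned}\tag{10}$$
They are polynomial in the parameter, so they remain valid at $-\nu$.

Let $\pi_l$ be the monic multiple of $C_l(\mathrm i\omega)$. The Gegenbauer equation becomes
$$\big((1+\omega^2)\varphi\pi_l'\big)'=l(l-2\nu)\varphi\pi_l.$$
Integration by parts shows that $\pi_l\perp\pi_m$ whenever $l\ne m$ and $l+m<2\nu$. By (10), the three-term recurrence holds for $l\le2j$ with
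$$b_l=\frac{l(2\nu-l+1)}{4(\nu-l)(\nu-l+1)} .$$

For both kernels, $\int\pi_l^2d\alpha=b_1\cdots b_l$ and $|\pi_{2l}(0)|=b_1b_3\cdots b_{2l-1}$. Since $c_j=\sum_{l\le2j}\pi_l(0)^2/\int\pi_l^2d\alpha$, we have
$$c_j-c_{j-1}=\prod_{l=1}^j\frac{b_{2l-1}}{b_{2l}},$$
and (2) follows by induction. The Christoffel–Darboux formula gives $\omega P_j(\omega)\propto\pi_n(\omega)$. Hence $\partial_uG_j$ is a constant multiple of $\pi_n(-\mathrm i\partial_u)k$.

*Computing the derivative.* For the SE kernel, $\int\pi_n(\omega)e^{\mathrm i\omega u}d\alpha=(\mathrm iu)^ne^{-u^2/2}$. This gives (9) with $Y=u^n$.

For the Matérn kernel, we verify a form of Gegenbauer's addition theorem. Put $Z_l(r)=r^\nu K_{l-\nu}(r)$ and $F_l=Z_l(r)C_l(u/r)$. The Bessel recurrences give
$$Z_l'-\frac lrZ_l=-Z_{l+1},\qquad Z_l'+\frac{l-2\nu}rZ_l=-Z_{l-1}.$$
With $t=u/r$, we have $\partial_u=t\,\partial_r+r^{-1}(1-t^2)\partial_t$. Applying (10),
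$$2(l-\nu)(-\partial_u)F_l=(l+1)F_{l+1}+(l-2\nu-1)F_{l-1}.$$
This is the recurrence for $C_l$ with $t$ replaced by $-\partial_u$, so $F_n=C_n(-\partial_u)F_0$. As $F_0\propto k$ and $K_{n-\nu}=K_{\nu-n}$, we obtain (9) with $Y=r^nC_n(u/r)/C_n(1)$. The polynomial $C_n/C_n(1)$ is odd and has nonnegative coefficients summing to one, which gives the stated properties of $Y$.

*Consequences.* We have $A_j>0$ because $G_j(0)=1$ and $G_j$ vanishes at infinity. Strict monotonicity follows from (9). Integrating (9) from $|u|$ to infinity and using $Y\le ur^{n-1}$ gives
$$0<G_j(u,y)\le A_j\int_r^\infty t^nM(t)\,dt=G_j(r,0).$$
In particular, $G_j(-1,y)\le G_j(1,0)<1$. ∎

### A.5 Proof of Theorem 2

Let $N_\ell=\{z\in\mathcal D:|z-z_*|\le\ell\}$. Both lower bounds use the following two-point argument.

**Lemma 4.** *Suppose that $0<\epsilon\le R/(2B_g\sqrt T)$, that $g_0$ and $g_1=(1+\epsilon)g_0$ are admissible, that $g_0(z_*)=h$, and that $g_1>h$ on $N_\ell$. Then $R_T^*\ge c\,\ell T$.*

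**Proof.** Let $z_f=(2,x_0-v)$, and let $f$ be a positive multiple of $k(\cdot-z_f)$, small enough to be admissible. It is strictly increasing in $s$ on $\mathcal D$. By (1),
$$|z-z_f|^2-|z_*-z_f|^2\ge2|u|+2v\cdot y\ge2r\qquad(z\in\mathcal D).$$
Away from zero, $k$ is a smooth function of the squared distance with negative derivative. Hence $f(z_*)-f(z)\ge cr$ on $\mathcal D$.

Consider the event that no query, and in Case 2 no guess at $x_0$, lies in $N_\ell$. For a safe algorithm, it has probability at least $3/4$ under $g_1$. Since $|g_1-g_0|\le\epsilon B_g$, the KL divergence between the two laws of the interaction is at most $T\epsilon^2B_g^2/(2R^2)\le1/8$. By Pinsker's inequality, the event has probability at least $1/2>\delta$ under $g_0$.

Under $g_0$, the action $z_*$ is safe. On this event, $R_T\ge c\ell T$ in Case 1 and $R_T^{\mathcal X}\ge c\ell T$ in Case 2. ∎

**Construction.** Let $\eta>0$ be small. If $J=1$, put $G=G_0$. If $J\ge2$, put
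$$G=(1-\theta)G_{J-1}+\theta G_{J-2},\qquad\theta=C_0\eta^2,$$
for a constant $C_0$ chosen below. The mixture leaves room for a perturbation even when $\rho=c_{J-1}$. Define
$$g_0=h\,(1+\eta\,v\cdot y)\,G .$$
By Lemma 3 and (1), $g_0$ is strictly increasing in $s$ on $\mathcal D$, and $g_0(z_*)=h$. Its maximum over $s=0$ stays bounded away from $h$ as $\eta\to0$.

**Bounding the norm.** Orthogonality gives $\|g_0\|^2/h^2\le\|G\|^2+C\eta^2$, uniformly in $\theta\in[0,1]$. For $J=1$, this tends to $1<\rho$. For $J\ge2$, (8) gives
$$\|G\|^2=c_{J-2}+(1-\theta)^2(c_{J-1}-c_{J-2})\le c_{J-1}-\theta(c_{J-1}-c_{J-2}).$$
Since $c_{J-1}>c_{J-2}$, we can fix $C_0$ so that $\|g_0\|^2/h^2\le\rho-\eta^2$. In both cases, $g_0$ and $(1+\epsilon)g_0$ are admissible whenever $\epsilon=O(\eta^{2J})$ and $\eta$ is small.

**Bounding the values near $z_*$.** For $j\le J-1$, the function $M$ in (9) is bounded, because $2j+1<\nu$ in the Matérn case. Hence $|\partial_uG_j|\le Cr^{2j+1}$, and so $|\partial_uG|\le C\eta^{2J-1}$ for $r\le\eta$. Also, $G$ has bounded second derivatives and is even in $y$. Thus, for some $C_1\ge1$,
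$$G(u,y)\ge1-C_1|y|^2-C_1\eta^{2J}\qquad(r\le\eta).$$
On $N_\ell$ with $\ell=\eta/(2C_1)$, condition (1) now gives
$$g_0/h\ \ge\ 1+\eta|y|-2C_1|y|^2-2C_1\eta^{2J}\ \ge\ 1-2C_1\eta^{2J}.$$
With $\epsilon=4C_1\eta^{2J}<1$, we get $(1+\epsilon)g_0>h$ on $N_\ell$. Taking $\eta$ to be a small constant multiple of $T^{-1/(4J)}$ and applying Lemma 4 proves the theorem. ∎

### A.6 Proof of Theorem 3

Here $2j<\nu\le2j+2$. Write $G=G_j$ and $n=2j+1$.

#### A.6.1 Sublinear regret for $\rho\le c_j$

Let $\psi_0(\epsilon)\le1$ be the supremum of the lengths $|I|$ in the definition of a flatness modulus. We claim that $\psi_0(\epsilon)\to0$ as $\epsilon\to0$.

Otherwise, translation invariance and weak compactness give a function $g$ with $\|g\|\le B_g$ that equals $h$ on a segment $[-\tau,\tau]\times\{0\}$. Then
$$\langle g,G\rangle=\big(P_j(-\mathrm i\partial_u)g\big)(0)=hc_j\ge\|g\|\,\|G\| .$$
Equality in Cauchy–Schwarz forces $g=hG$, which contradicts the strict monotonicity in Lemma 3.

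The least concave majorant $\psi$ of $\psi_0$ is a flatness modulus. It tends to zero at zero, because $\psi_0(\epsilon)\le\psi_0(t)+\epsilon/t$ for every $t>0$.

The feature map is Hölder continuous of any order $\gamma\in(0,\min\{1,\nu\})$. Repeating the covering argument of Theorem 1(b) with $\gamma$ in place of $2J$, including in the choice of $\lambda$, gives $V^F=o(T)$. By (5), the regret is $o(T)$.

#### A.6.2 Linear regret for $\rho>c_j$

We make $G$ exactly flat near the origin, preserving monotonicity and changing the norm arbitrarily little.

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to one for $r\le1$ and zero for $r\ge2$. For $0<\tau\le1$, define
$$\chi_\tau=\chi(\cdot/\tau),\qquad \mathcal IF(u,y)=\int_{-\infty}^uF(u',y)\,du',\qquad E_\tau=\mathcal I(\chi_\tau\,\partial_uG).$$
If $F$ is odd in $u$ and supported in a ball about the origin, then $\mathcal IF$ is supported in the same ball.

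**The functions $E_\tau$ are bounded in $\mathcal H$.** The norm of $\mathcal H$ is equivalent to the Sobolev norm of order $\nu+(d+1)/2$. By scaling,
$$\|F(\cdot/\tau)\|\le C\tau^{-\nu}\|F\|\qquad(\tau\le1).\tag{11}$$
Let $m=\nu-n\in(-1,1]$. The series for $K_m$ gives $M(r)=\Phi_1(r^2)+r^{2m}\Phi_2(r^2)$ with $\Phi_1,\Phi_2$ entire, where the second term has an extra factor $\ln r$ if $m\in\{0,1\}$.

By (9), $\partial_uG=W_0+W_1$, where $W_0=-A_j\Phi_1(0)Y$ is a homogeneous polynomial of degree $n$. Both terms are odd in $u$. With $\gamma=(m+1)/2>0$, the derivatives of $W_1$ of each order $q\ge0$ are $O(r^{\nu-1+\gamma-q})$ on $0<r\le2$.

The first term contributes
$$\mathcal I(\chi_\tau W_0)=\tau^{n+1}\,\big(\mathcal I(\chi W_0)\big)(\cdot/\tau).$$
By (11), its norm is at most $C\tau^{n+1-\nu}\le C$.

For the second term, set $\tau_l=2^{-l}\tau$ and decompose $\chi_\tau=\sum_{l\ge0}(\chi_{\tau_l}-\chi_{\tau_{l+1}})$ on $r>0$. The derivative bounds show that
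$$\mathcal I\big((\chi_{\tau_l}-\chi_{\tau_{l+1}})W_1\big)=\tau_l^{\nu+\gamma}\,\Psi_l(\cdot/\tau_l),$$
where $\Psi_l$ is supported in $r\le2$ and its derivatives of each order are bounded uniformly in $l$ and $\tau$. By (11), the norms of these pieces sum to $O(\tau^\gamma)$.

Hence $\sup_\tau\|E_\tau\|<\infty$. The same formulas show that $E_\tau\to0$ uniformly as $\tau\to0$.

**Flattening.** It follows that $E_\tau\to0$ weakly in $\mathcal H$. By Mazur's lemma, there are finite convex combinations $H$ of the functions
$$G-E_\tau=\mathcal I\big((1-\chi_\tau)\,\partial_uG\big)$$
arbitrarily close to $G$ in norm. Each such $H$ is smooth, even in $y$, and independent of $u$ near the origin. For $u\le0$, it is nondecreasing in $u$ and satisfies $0\le H\le G$. Also $(v\cdot y)H\in\mathcal H$, because $G-H$ has compact support.

Since $\|hG\|<B_g$ and $\sup_yG(-1,y)<1$, we can fix $H$, and then $\eta>0$, such that
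$$\bar g=h\,(1+\eta\,v\cdot y)\,H/H(0)$$
has norm strictly below $B_g$ and maximum over $s=0$ strictly below $h$. Near the origin, $H(u,y)\ge H(0)-C|y|^2$. By (1), $\bar g\ge h$ on $N_\ell$ for some $\ell>0$ *independent of $T$*.

Finally, let $\epsilon=R/(2B_g\sqrt T)$ and
$$g_0=(1-\epsilon/2)\,\bar g+(\epsilon/2)\,hG .$$
This function is strictly increasing in $s$, and $g_0(z_*)=h$. For large $T$, both $g_0$ and $(1+\epsilon)g_0$ are admissible, and the latter exceeds $h$ on $N_\ell$. Lemma 4 gives $R_T^*=\Omega(T)$. Always choosing $s=0$ gives $R_T^*=O(T)$. ∎

## B DISCUSSION

**Role of the prior mean.** The ratio $B_g/h$ is unchanged by rescaling $g$, but it depends on the level at which the model is centered. If $g-m$ has norm at most $B_g$ for a known constant $m<h$, all results apply with $h-m$ in place of $h$. If the model is centered at the threshold itself, the constant function $h$ is admissible and the norm bound gives no protection against flatness.

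**Size of the constants.** The rates are asymptotic for fixed $\rho$. The constant $A$ from Lemma 2 diverges as $\rho$ increases to $c_J$, and for large $J$ the bounds improve on linear regret only at very long horizons. Theorem 2 shows that this slow worst-case rate is unavoidable. A credible slope bound therefore remains valuable even where sublinear regret is possible without it.
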